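# Exponential Lower Bounds for Program Synthesis in Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove unconditional lower bounds for the saturation-based synthesis framework of Hozzová, Kovács, Norman and Voronkov. Our specifications have propositional assumptions, uncomputable auxiliary atoms and one output bit. The bounds hold even when all propositional reasoning on clauses with the same answer is free. First, we give specifications of size $O(n)$, with a three-inference validity proof and a linear-size program, for which the framework must build a conditional or record a branch $2^{\Omega(n)}$ times. This is optimal up to the constant in the exponent. Second, we allow arbitrary sound rules that have at most $\sqrt n$ premises, add no symbols and keep terms computable. The least number of non-free steps is then $2^{\Theta(\sqrt n)}$. Third, for the original conditional rule, we give specifications of size $N$ that need $2^{\Omega(N^{1/5}/\log N)}$ steps, although their validity and the correctness of a linear-size program both have resolution proofs of length $O(N)$.

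## 1 Introduction

Deductive synthesis obtains a program from a proof that the required output exists [11,20]. Hozzová, Kovács, Norman and Voronkov [16] carry this out inside a saturation prover. Clauses hold program fragments in answer literals, and inferences join fragments by conditionals. Symbols declared *uncomputable* may occur in the proof but not in the program. The framework is sound for any sound inference system, and a refinement of its calculus finds a program whenever one exists [12].

These results do not bound the number of inferences needed. One could hope for a short derivation whenever the specification is easy to prove and has a small program. Failing that, one could hope to get a short derivation by plugging in stronger rules. In this paper we show that both hopes fail over a fixed signature, even with free propositional reasoning.

**The argument in a nutshell.** A synthesis derivation attaches an assertion in disjunctive normal form (DNF) to every subterm of the program it builds. The number of distinct cubes in these assertions is bounded by the number of steps that construct the program, whatever reasoning happens in between. We design specifications whose uncomputable atoms determine a correct output, while no small family of cubes can track its computation.

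**Contributions.** All results concern the one-bit specifications of Section 2.1. Proofs are in Appendix A.

- We define a cost model in which propositional reasoning is free. It covers the calculus of [16] under every ordering and selection function (Section 4).
- We give a parity specification of cost $2^{\Theta(n)}$. It has a constant-size validity proof and a program of size $O(n)$. A program of size $s$ always gives cost at most $2^s$, so the gap is the largest possible up to the constant in the exponent (Section 5.1).
- We allow all sound rules with at most $\sqrt n$ premises that add no symbols and keep terms computable. This includes disjunctive answers and semantic simplification of programs. The same specification then has cost $2^{\Theta(\sqrt n)}$ (Section 5.2).
- For the conditional rule of [16], we separate synthesis exponentially from verification by resolution (Section 6).

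## 2 Preliminaries

A *cube* is a conjunction of literals. For a clause $C$, we regard $\neg C$ as a cube. For an atom $p$ and a bit $d$, the expressions $p=d$ and $p\ne d$ denote the corresponding literals. We write $\mathsf{ite}(\psi,r,r')$ for "if $\psi$ then $r$ else $r'$". Logarithms are binary.

### 2.1 Specifications and Programs

The signature has propositional atoms and an output sort with computable constants $0,1$. The computable atoms are called *inputs*. They play the role of skolemized Boolean input variables. A *one-bit specification* is a formula

$$A\ \rightarrow\ \exists y.\ (g_0\wedge y\simeq 0)\vee(g_1\wedge y\simeq 1),$$

where $A$ is a set of propositional clauses and $g_0,g_1$ are uncomputable literals. Its size is the number of literal occurrences in $A$.

A *program* is a term built from $0$, $1$ and conditionals whose conditions are formulas over the inputs. It is *flat* if every condition is an atom. It is *correct* if every model of $A$ satisfies $g_b$, where $b$ is the value of the program in that model.

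### 2.2 Saturation with Answer Literals

The algorithm of [16] starts from $A$ and the clauses $\neg g_b\vee y\not\simeq b\vee\mathsf{ans}(y)$ for $b=0,1$. No positive equality occurs, so only resolution, factoring and equality resolution apply. If one premise has an answer literal, the conclusion inherits it. Two premises

$$p\vee C_0\vee\mathsf{ans}(r_0),\qquad \neg p\vee C_1\vee\mathsf{ans}(r_1)$$

can be resolved to either of

$$C_0\vee C_1\vee\mathsf{ans}(\mathsf{ite}(p,r_1,r_0)),\tag{1}$$

$$C_0\vee C_1\vee r_0\not\simeq r_1\vee\mathsf{ans}(r_0).\tag{2}$$

Rule (1) requires $p$ to be an input. All terms are therefore computable, and the unification algorithm of [16] returns ordinary most general unifiers.

When $C\vee\mathsf{ans}(r)$ is derived with $C$ ground and computable, the algorithm *records* the branch "if $\neg C$ then $r$" and continues with $C$. A run *succeeds* when it derives the empty clause.

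### 2.3 Tools from Complexity Theory

A *$p$-random restriction* independently leaves each variable free with probability $p$, and otherwise gives it a uniformly random value.

**Fact 1 (Switching lemma [13]).** There is a constant $c\ge1$ with the following property. For a DNF with at most $w$ literals per cube, the probability that its decision tree depth is at least $d$ after a $p$-random restriction is at most $(cpw)^d$.

We always take $p=1/(2cw)$ and $d=w$, which gives the bound $2^{-w}$. A cube with more than $w$ literals escapes being falsified with probability at most $(3/4)^w$. Hence, for any DNF with $M$ cubes,

$$\Pr[\text{depth}\ge w]\le (M+1)(3/4)^w.\tag{3}$$

Next, let $H$ be a directed acyclic graph with a unique sink $s$. Its *pebbling constraints* are jointly unsatisfiable. For each node $v$, one constraint says that $v$ is true if all its predecessors are. One further constraint says that $s$ is false. In the *pebbling search problem*, Alice holds $a_v\in\mathbb Z_4$ and Bob holds $a'_v\in\mathbb Z_4$ for each node $v$. The node is true iff $a_v+a'_v\in\{2,3\}$. The players must find a violated constraint.

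**Fact 2 (Göös and Pitassi [10, Theorems 1 and 4, Lemma 9]).** For infinitely many $n$ there are bounded-degree graphs $H_n$ on $n$ nodes such that every public-coin protocol solving this problem with error at most $1/4$ communicates $\Omega(\sqrt n)$ bits.

**Fact 3 (Expanders [14]).** For infinitely many $n$ there are loopless bounded-degree multigraphs $G_n$ on $n$ vertices in which at least $2|U|$ edges leave every vertex set $U$ with $|U|\le n/2$.

The factor $2$ is obtained by repeating the edges of any expander family.

## 3 Illustrative Example

The following two specifications both ask for the parity of the inputs.

*Example 1.* Let $A$ express $\neg u_0$ and $u_i\leftrightarrow u_{i-1}\oplus x_i$ for $1\le i\le n$, where the $u_i$ are uncomputable. Let $g_b$ be $u_n=b$. Define

$$r_{n,b}=b,\qquad r_{i-1,b}=\mathsf{ite}(x_i,\ r_{i,1-b},\ r_{i,b}).$$

From the two clauses $u_i\ne b\vee\mathsf{ans}(r_{i,b})$, resolution with $A$ gives

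$$u_{i-1}\ne b\ \vee\ x_i\ne d\ \vee\ \mathsf{ans}(r_{i,b\oplus d}).$$

Rule (1), with duplicate literals merged, gives $u_{i-1}\ne b\vee\mathsf{ans}(r_{i-1,b})$. The program $r_{0,0}$ is thus found in $O(n)$ inferences.

*Example 2.* Fix a vertex $v_0$ of $G_n$. The specification $\mathrm{Par}_n$ has inputs $x_v,x'_v$ for each vertex $v$. Its uncomputable atoms are $z_e,z'_e$ for each edge $e$, and one more atom $u$. Let $g_b$ be $u=b$, and let $A$ be the clausal form of the equations

$$x_v\oplus x'_v\oplus\bigoplus_{e\ni v}(z_e\oplus z'_e)=\begin{cases}u&\text{if }v=v_0,\\0&\text{otherwise.}\end{cases}\tag{4}$$

The specification has size $O(n)$. Its validity follows by two equality resolutions and one resolution on $u$. Adding the equations shows that $u$ is the parity of the inputs. Hence $\mathsf{ite}(\bigoplus_v(x_v\oplus x'_v),1,0)$ is a correct program of size $O(n)$. It has a flat form with at most $4n$ distinct conditionals.

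If $u$ were computable, the validity proof would return $\mathsf{ite}(u,1,0)$. We show that declaring $u$ uncomputable forces exponentially many steps. By Example 1, the parity function itself is not the cause.

## 4 Derivations with Free Reasoning

We charge only for steps that work on the program. In particular, term size is never charged.

### 4.1 From Saturation Runs to Derivations

**Definition 1 (Basic derivation).** A *line* has the form $C\vee\mathsf{ans}(r)$, where the *clause part* $C$ is a propositional clause and $r$ is a flat program. A basic derivation starts with the lines $\neg g_b\vee\mathsf{ans}(b)$ for $b=0,1$ and the assumption set $T=A$. It has three kinds of steps.

1. *Oracle step.* From lines $C_i\vee\mathsf{ans}(r)$, $1\le i\le l$, infer $C\vee\mathsf{ans}(r)$ if $T,C_1,\dots,C_l\models C$. Any $l\ge0$ is allowed.
2. *Conditional step.* Apply rule (1) with an input as pivot.
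3. *Recording step.* Given a line $C\vee\mathsf{ans}(r)$ with $C$ over the inputs, add $C$ to $T$.

The derivation *succeeds* if $T$ becomes unsatisfiable. Its *cost* is the number of steps other than oracle steps.

Oracle steps include weakening, calls to a SAT solver, and Gaussian elimination on the clause parts.

For arbitrary calculi, we interpret the output sort as $\{0,1\}$ and treat $\mathsf{ans}(0),\mathsf{ans}(1)$ as two further atoms. An *answer part* is any Boolean combination of these two atoms and the inputs. For programs $r,r'$, both $\mathsf{ans}(r)\vee\mathsf{ans}(r')$ and $r\not\simeq r'\vee\mathsf{ans}(r)$ can be read as answer parts.

**Definition 2 (General derivation).** A line now has the form $C\vee\Phi$, with clause part $C$ and answer part $\Phi$. A general derivation of *arity* $k$ has the following steps.

1. *Oracle step.* From lines $C_i\vee\Phi_i$, $1\le i\le l$, infer $C\vee\Phi$ if $T,C_1,\dots,C_l\models C$ and $\Phi_i\models\Phi$ for every $i$. Any $l\ge0$ is allowed.
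2. *Logical step.* From at most $k$ lines, infer any line that they entail.
3. *Recording step.* Given a line $C\vee(\psi\vee\mathsf{ans}(r))$, with $C,\psi$ over the inputs and $r$ a program, add $C\vee\psi$ to $T$ and to the lines.

The starting point, success and cost are as in Definition 1.

**Lemma 1. [Runs as Derivations]** *Consider a successful run of the saturation algorithm of [16] on a one-bit specification.*

*(a) With the calculus of [16], the run yields a successful basic derivation. Its cost is at most the number of applications of (1) plus the number of recorded branches.*

*(b) Suppose the run uses any sound rules that have at most $k$ premises, add no symbols and keep all terms computable. Then it yields a successful general derivation of arity $k$. Its cost is at most the number of inferences plus the number of recorded branches.*

The next lemma limits how large a lower bound can be.

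**Lemma 2. [Exhaustive Synthesis]** *If a one-bit specification has a correct program mentioning $s$ inputs, then it has a successful basic derivation of cost at most $2^s$.*

### 4.2 From Derivations to Assertions

Fix a basic derivation. Let $C_j\vee\mathsf{ans}(r_j)$ be its $j$-th recorded line, and put $T_j=A\cup\{C_1,\dots,C_{j-1}\}$.

For a flat program $\rho$, consider the lines $C\vee\mathsf{ans}(\rho)$ that are initial or are obtained by a conditional step before the $j$-th recording. Let $W^j_\rho$ be the disjunction of their cubes $\neg C$. These DNFs form a correctness proof in the style of Floyd [9].

**Lemma 3. [Assertions]** *We have $W^j_b=g_b$ for $b=0,1$. In every model of $T_j$:*

*(a) if $C_j$ is false, then $W^j_{r_j}$ is true;*

*(b) if $W^j_\rho$ is true, $\rho=\mathsf{ite}(p,\rho_1,\rho_0)$, and $p$ has value $d$, then $W^j_{\rho_d}$ is true.*

## 5 Tight Bounds for Parity

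Call $\{x_v,x'_v\}$ and $\{z_e,z'_e\}$ the *pairs* of $\mathrm{Par}_n$. A *reduction* fixes one atom of each pair to a constant. Suppose the atoms and constants are chosen uniformly and independently. A cube mentioning at least $w$ pairs then escapes being falsified with probability at most $(3/4)^w$.

So, given fewer than $(4/3)^w$ cubes, some reduction makes all of them *$w$-narrow*: each is unsatisfiable or mentions fewer than $w$ pairs.

After a reduction, we write $x_v$ and $z_e$ for the sums of the pairs. Each sum is the remaining atom or its negation. An input is now a vector $x\in\{0,1\}^n$. A *model* satisfies all equations (4). For a vertex $t$, a *$t$-model* satisfies all of them except possibly the one at $t$.

For a satisfiable cube $K$, delete from $G_n$ the edges that $K$ mentions. Let $V(K)$ consist of the vertices in components of size at most $n/2$, together with all $v$ such that $K$ mentions $x_v$. For unsatisfiable $K$, put $V(K)=\emptyset$.

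**Definition 3 (Admitted pair).** The cube $K$ *admits* $(x,b)$ if, for some $t\notin V(K)$, there is a $t$-model of $K$ with input $x$ and $u=b$.

**Lemma 4. [Locality]** *Let $K$ be $w$-narrow, where $1\le w\le n$. Then $|V(K)|<w$, and the following hold.*

*(a) Suppose $K$ admits $(x,b)$ and $\tilde x$ agrees with $x$ on $V(K)$. Then for every $t\notin V(K)$ there is a $t$-model of $K$ with input $\tilde x$ and $u=b$.*

*(b) If $x$ has parity $b$, then $K$ admits $(x,b)$ iff some model with input $x$ satisfies $K$.*

*(c) If $K$ is over the inputs and $x$ satisfies $K$, then $K$ admits $(x,0)$ and $(x,1)$.*

Applying (b) and (c) to the empty cube shows that every input has a model.

### 5.1 Basic Derivations

By Lemma 4, an assertion that covers two neighbouring inputs covers a large subcube of inputs. Following the program from its root, we can keep such a subcube until we reach a leaf. The leaf then gives one output for inputs of both parities.

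**Theorem 5. [Cost of Basic Synthesis]** *In every successful basic derivation for $\mathrm{Par}_n$, the recorded lines and the conclusions of conditional steps have at least $(4/3)^{\lfloor n/3\rfloor}$ distinct clause parts. The least cost of a successful basic derivation is $2^{\Theta(n)}$.*

*Remark 1.* Because it counts distinct clause parts, the lower bound also covers the complete calculus SUPRA [12], with atoms encoded as $p\simeq\top$ and $\top$ minimal. Its abstraction rule does not apply to constants. Instantiate a SUPRA refutation to a ground one, working backwards from the last clause. Output disequalities are removed only by equality resolution, so they become $b\not\simeq b$ and can be dropped. Conditional superposition becomes a conditional step or produces a tautology. The assumptions and all other inferences become oracle steps. All instances of one inference have the same clause part. Hence SUPRA needs $2^{\Omega(n)}$ inferences on $\mathrm{Par}_n$.

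### 5.2 General Derivations

Rules that use the meaning of programs reduce the exponent from $n$ to $\sqrt n$, and no further.

**Theorem 6. [Cost of Synthesis with Arbitrary Sound Rules]** *For $1\le k\le\sqrt n$, the least cost of a successful general derivation of arity $k$ for $\mathrm{Par}_n$ is $2^{\Theta(\sqrt n)}$.*

The upper bound follows the depth-three circuit for parity. For the lower bound, we find a subcube of inputs on which no line can exclude either value of $u$.

## 6 Synthesis versus Verification

The program for $\mathrm{Par}_n$ is verified by adding equations. We now give specifications for which resolution suffices.

Take $H_n$ from Fact 2, with sink $s$. The *scope* of a pebbling constraint is the set of nodes it mentions. An *index* is a pair $i=(\kappa,\alpha)$, where $\kappa$ is a constraint and $\alpha$ maps its scope to $\mathbb Z_4$. There are $\Theta(n)$ indices. Two indices *clash* if their maps disagree on a common node.

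Let $m=\lceil n^{1/4}\log^2 n\rceil$. Each index $i$ has a *block* of inputs $x_{i,1},\dots,x_{i,m}$. The uncomputable atoms are:

- $q^d_{i,j}$ for $0\le j\le m$ and $d\in\{0,1\}$;
- $h_{v,\lambda}$ for nodes $v$ and $\lambda\in\mathbb Z_4$;
- $g_0$ and $g_1$.

Write $\mathit{even}_i$ for $q^0_{i,m}$ and $\mathit{odd}_i$ for $q^1_{i,m}$. The specification $\mathrm{Peb}_n$ has three groups of assumptions, all Horn in the uncomputable atoms.

**(H1)** The clauses $q^0_{i,0}$ and $q^d_{i,j-1}\wedge(x_{i,j}=d')\rightarrow q^{d\oplus d'}_{i,j}$.

**(H2)** For $i=(\kappa,\alpha)$, where $\kappa$ is the constraint of node $v$,

$$\mathit{odd}_i\wedge\bigwedge_{v'\text{ predecessor of }v}h_{v',\alpha(v')}\ \rightarrow\ h_{v,\alpha(v)}.$$

If $\kappa$ is the constraint that $s$ is false, the clause is $\mathit{odd}_i\wedge h_{s,\alpha(s)}\rightarrow g_1$.

**(H3)** The clauses $\bigwedge_\alpha \mathit{even}_{(\kappa,\alpha)}\rightarrow g_0$ for each constraint $\kappa$, and $\mathit{odd}_i\wedge\mathit{odd}_{i'}\rightarrow g_0$ for clashing $i,i'$.

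All clauses have bounded width, and the size is $N=\Theta(nm)$.

Call an input *coherent* if every constraint has a block of odd parity and no two blocks of odd parity have clashing indices. Let $P_n$ be the program that returns $1$ on coherent inputs and $0$ otherwise. Its condition is a formula of size $O(N)$ over $\wedge,\vee,\neg,\oplus$. Testing the $O(n)$ conditions in turn gives a flat form with $O(N)$ distinct conditionals.

**Theorem 7. [Synthesis Is Harder than Verification]**

*(a) The validity of $\mathrm{Peb}_n$ has a proof with $O(N)$ resolution and equality resolution inferences.*

*(b) The correctness of $P_n$ has a resolution proof of length $O(N)$, when its condition is clausified by naming subformulas.*

*(c) Every successful basic derivation for $\mathrm{Peb}_n$ has cost $2^{\Omega(N^{1/5}/\log N)}$.*

The proof of (c) turns a derivation of cost $S$ into a protocol for the pebbling search problem with $O(\log^2 S\,\log n)$ bits of communication.

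*Remark 2.* Part (c) applies to the calculus of [16] by Lemma 1(a). We do not claim it for general derivations or for SUPRA, and we do not claim that the exponent $1/5$ is optimal.

## 7 Related Work

Answer literals are due to Green [11], and conditional answers appear in [20,22]. The framework we study is from [16]. Hajdu, Hozzová, Kovács and Wagner [12] show that its calculus is incomplete and give a complete refinement. These works establish soundness and completeness, whereas we bound derivation length. We make no claim about the SMT-based approach of [15].

For Boolean functional synthesis, Akshay et al. [1] prove conditional lower bounds. Juba and Meel [18] prove an exponential bound for resolution-based interpolation, which comes from the hardness of a resolution refutation. Our bounds persist when such refutations are free.

The closest proof system is Merge Resolution for quantified Boolean formulas [3], whose lines also carry branching programs. Basic derivations correspond to its case of one universal variable, extended by an oracle and by recording. The lower bound of [4] for unrestricted Merge Resolution uses many quantifier alternations, and its formulas become easy with weakening [19]. The parity bounds of [4] assume tree-like or regular derivations, and the bound for more general strategy representations in [7] assumes regularity. Our bounds need none of these restrictions. The parity formulas of [5], which are hard for Q-resolution, correspond to the easy Example 1. Using an oracle to discount propositional hardness is an idea of [6,8].

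Several ingredients of our proofs are known. The equations (4) are Tseitin's, placed on expanders as by Urquhart [23]. Doubling variables and restricting at random is the technique of Alekhnovich and Razborov described in [2]. The clauses (H2) follow the encoding of Raz and McKenzie [21] as used in [10]. Binary search along a proof by a protocol is used by Huynh and Nordström [17].

## 8 Conclusions

Keeping answers computable can make synthesis in saturation exponentially longer than proving the specification. Over a fixed signature, this remains so with free propositional reasoning and with arbitrary sound rules of arity up to $\sqrt n$ that keep terms computable. With the original conditional rule, synthesis can also be exponentially longer than verification by resolution. Our models leave out two possible remedies: introducing new atoms that name parts of a candidate program, and letting the decision procedure inspect the answer together with the assumptions.

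## A Proofs

Call a line *primary* if it is not obtained by an oracle step. Entailment is transitive and $T$ only grows, so consecutive oracle steps can be merged. We may therefore assume that all premises of oracle steps are primary.

**Lemma 1. [Runs as Derivations]**

*Proof.* (a) Every clause of the run has the form $C\vee E$ or $C\vee E\vee\mathsf{ans}(r)$, where $C$ is propositional and $E$ is a disjunction of disequalities. A *solution* of the clause is a ground substitution that makes the two sides of every disequality in $E$ identical.

We build the derivation along the run, maintaining two properties for each clause that has a solution:

- if it has no answer literal, then $T\models C$;
- otherwise, $r\tau$ is the same term $r^*$ for all solutions $\tau$, and $C\vee\mathsf{ans}(r^*)$ is a line.

The initial clauses have these properties. Suppose an inference uses the unifier $\theta$ and its conclusion has a solution $\tau$. Then $\theta\tau$ is a solution of each premise, so the properties hold for the premises. They also determine $r^*$ for the conclusion.

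Rule (1) is simulated by one conditional step. For rule (2), the literal $r_0\not\simeq r_1$ forces $r_0^*=r_1^*$, so an oracle step suffices. Every other inference has at most one premise with an answer literal, and the clause parts of its premises entail that of its conclusion. It needs at most an oracle step.

Recording a clause that has a solution is simulated by one recording step. Recording a clause without a solution produces a clause without a solution. Finally, the empty clause has a solution, so $T$ ends unsatisfiable.

(b) Consider the interpretations whose output sort consists of two distinct elements $0,1$. They correspond to the assignments to the propositional atoms and to $\mathsf{ans}(0),\mathsf{ans}(1)$. Since terms are computable, the universal closure of the non-propositional part of a clause is equivalent to an answer part.

The clauses of $A$ are obtained by oracle steps with $\Phi=\bot$, and the other two initial clauses are the initial lines. Sound inferences are logical steps, and recorded branches are recording steps. Every line follows from the final $T$ and the initial lines. The initial lines hold when both answer atoms are true. So deriving the empty clause shows that $T$ is unsatisfiable. □

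**Lemma 2. [Exhaustive Synthesis]**

*Proof.* Take an assignment to the $s$ inputs. Let $C$ be the clause excluding exactly this assignment, and let $b$ be the value of the program on it. Correctness gives $A,\neg g_b\models C$. Derive $C\vee\mathsf{ans}(b)$ by an oracle step and record it. The $2^s$ recorded clauses are jointly unsatisfiable. □

**Lemma 3. [Assertions]**

*Proof.* The only primary line with answer $b$ is the initial one, so $W^j_b=g_b$.

Let $C\vee\mathsf{ans}(\rho)$ be a line derived before the $j$-th recording. A model of $T_j$ that falsifies $C$ satisfies $W^j_\rho$. For a primary line this holds by definition. For the conclusion of an oracle step, the model falsifies the clause part of some premise, and that premise is primary. This proves (a).

For (b), the model falsifies $C_0\vee C_1$ for some application of (1) with answer $\rho$. If $p$ is true, it falsifies the clause part $\neg p\vee C_1$ of the premise with answer $\rho_1$. By the previous paragraph, it satisfies $W^j_{\rho_1}$. The other case is symmetric. □

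**Lemma 4. [Locality]**

*Proof.* The statements are trivial for unsatisfiable $K$, so let $K$ be satisfiable. Each component $U$ of size at most $n/2$ has at least $2|U|$ leaving edges, all mentioned by $K$. An edge leaves at most two components. So these components together have at most as many vertices as $K$ mentions edges, and $|V(K)|<w$. Since $w\le n$, there is a unique component of size greater than $n/2$. It contains every vertex outside $V(K)$.

Flipping the edge variables along a path changes the truth values of exactly the equations at its two ends. If the path lies in the large component, this preserves $K$.

(a) Take an assignment witnessing that $K$ admits $(x,b)$, and replace $x$ by $\tilde x$. It still satisfies $K$, and all violated equations lie outside $V(K)$. For each violated vertex other than $t$, flip a path from it to $t$ inside the large component.

(b) The sum of all equations says that $u$ is the parity of $x$. When this holds, any one equation follows from the others, so every $t$-model is a model. Conversely, a model with input $x$ has $u=b$ and is a $t$-model for every $t$.

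(c) No edge is deleted, and $G_n$ is connected. Set $u=b$ and choose the edge values arbitrarily. Then move all violations to one vertex $t\notin V(K)$ by flipping paths. □

**Theorem 5. [Cost of Basic Synthesis]**

*Proof.* Lemma 2 gives cost at most $4^n$. For the lower bound, let $w=\lfloor n/3\rfloor$ and suppose there are fewer than $(4/3)^w$ of the clause parts in question. Apply a reduction that makes their negations $w$-narrow. The cubes $g_0,g_1$ are $w$-narrow as well.

Every input has a model and $T$ ends unsatisfiable. So some recorded clause can still be falsified after the reduction. Let $C_j$ be the first one. Then every model satisfies $T_j$. Write $W_\rho$ for $W^j_\rho$.

Call a subcube $Q\subseteq\{0,1\}^n$ *good for* $\rho$ if it fixes fewer than $2w$ coordinates and every $x\in Q$ is the input of some model of $W_\rho$. By Lemma 3(a), the subcube defined by $\neg C_j$ is good for $r_j$.

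Suppose $Q$ is good for $\rho=\mathsf{ite}(p,\rho_1,\rho_0)$. We find a subcube that is good for $\rho_0$ or $\rho_1$.

1. Pick $x\in Q$ and a cube $K$ of $W_\rho$ satisfied by a model with input $x$.
2. Fewer than $3w\le n$ coordinates are fixed by $Q$ or belong to $V(K)$. Flip another coordinate of $x$ to obtain $\tilde x\in Q$.
3. Pick a cube $\tilde K$ of $W_\rho$ satisfied by a model with input $\tilde x$.
4. Let $Q'$ consist of the inputs that agree with $\tilde x$ on $V(K)\cup V(\tilde K)$. It fixes at most $2w-2$ coordinates.

Each member of $Q'$ agrees with $x$ on $V(K)$ and with $\tilde x$ on $V(\tilde K)$. It has the parity of $x$ or that of $\tilde x$. By Lemma 4(a,b), it is the input of a model of $K$ or of $\tilde K$, and hence of $W_\rho$.

Fixing at most one more coordinate gives $p$ a constant value $d$. By Lemma 3(b), the resulting subcube is good for $\rho_d$.

Descending through $r_j$, we reach a subcube that is good for a constant $b$. It has a free coordinate, so it contains an input of parity $1-b$. No model with this input satisfies $W_b$, which is the literal $u=b$. This is a contradiction. □

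**Theorem 6. [Cost of Synthesis with Arbitrary Sound Rules]**

*Proof. Upper bound.* Let $q=\lceil\sqrt{2n}\,\rceil$, and split the $2n$ inputs into at most $q$ groups of size at most $q$. For each vector $\pi$ of group parities, let $\varphi_\pi$ be a CNF saying that the groups have these parities. It needs at most $q2^q$ clauses.

Fix $b$ and start from the line $\neg g_b\vee\mathsf{ans}(r)$ with $r=b$. Process in turn each $\pi$ of total parity $1-b$, as follows. Put $r'=\mathsf{ite}(\varphi_\pi,1-b,r)$. For each clause $D$ of $\varphi_\pi$, a logical step with one premise gives

$$(\neg g_b\vee D)\vee\mathsf{ans}(r'),$$

because $r'$ agrees with $r$ when $D$ is false. Since $A,\varphi_\pi\models\neg g_b$, an oracle step gives $\neg g_b\vee\mathsf{ans}(r')$. Continue with $r'$ in place of $r$.

For both values of $b$, the final program computes parity. The two answer parts are therefore equivalent, and an oracle step gives a line with empty clause part. We record it. The total cost is at most $q4^q+1$.

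*Lower bound.* Consider a successful derivation of cost $S$. Call a line *listed* if it is initial, or is a premise or conclusion of a logical or recording step. All primary lines are listed. The number $L$ of listed lines is at most $(k+1)S+2$.

Let $w=\lfloor\sqrt{n/(4c)}\rfloor$, with $c$ from Fact 1. It suffices to show that $L>(5/4)^w$ for large $n$. Suppose otherwise. Apply a reduction that makes the negated clause parts of all listed lines $w$-narrow.

Take a listed line $C\vee\Phi$ obtained by an oracle step from primary lines $C_i\vee\Phi_i$. For each bit $b$, define

$$B=\{x:\ \neg C\text{ admits }(x,b)\text{ and no }\neg C_i\text{ admits }(x,b)\}.$$

By Lemma 4(a), each condition in this definition depends on fewer than $w$ coordinates. So the complement of $B$ is given by a DNF with at most $w$ literals per cube. There are at most $2L$ such sets $B$.

Apply a $p$-random restriction to $x$, with $p=1/(2cw)$. By Fact 1, all sets $B$ get decision trees of depth less than $w$, except with probability $2L2^{-w}=o(1)$. The expected number of free coordinates is $pn\ge2w$. By Chebyshev's inequality, at least $w$ are free with probability $1-o(1)$.

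Fix a restriction with both properties, and let $Q$ be its subcube. Every leaf of each tree leaves a coordinate free. Therefore

$$\text{each set }B\cap Q\text{ is empty or contains inputs of both parities.}\tag{5}$$

Let $\Phi(x,b)$ be the value of $\Phi$ on input $x$ when $\mathsf{ans}(b)$ is true and $\mathsf{ans}(1-b)$ is false. We prove two statements by induction along the derivation, for all $x\in Q$ and both bits $b$:

- **(I)** If $C\vee\Phi$ is listed and $\neg C$ admits $(x,b)$, then $\Phi(x,b)$ is true.
- **(II)** Every recorded formula is true on $x$.

*Initial lines.* If $g_d$ admits $(x,b)$, then $b=d$, so $\mathsf{ans}(d)$ is true.

*Oracle steps.* Suppose $x\in B\cap Q$ has parity $b$. By Lemma 4(b), some model with input $x$ falsifies $C$. By (II), it satisfies the current $T$, so it falsifies some $C_i$. Then $\neg C_i$ admits $(x,b)$, contradicting $x\in B$.

By (5), the set $B\cap Q$ is thus empty. Hence, if $\neg C$ admits $(x,b)$ for any $x\in Q$, so does some $\neg C_i$. Statement (I) for that premise and $\Phi_i\models\Phi$ give $\Phi(x,b)$.

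*Logical steps.* Suppose $\neg C$ admits $(x,b)$, where $C\vee\Phi$ is the conclusion and $C_i\vee\Phi_i$ are the premises. Since $(k+1)w<n$, some vertex $t$ lies outside $V(\neg C)$ and all $V(\neg C_i)$. By Lemma 4(a), there is a $t$-model of $\neg C$ with input $x$ and $u=b$. Extend it by making $\mathsf{ans}(b)$ true and $\mathsf{ans}(1-b)$ false.

If this assignment falsifies $C_i$, then $\neg C_i$ admits $(x,b)$, and (I) makes $\Phi_i$ true. So it satisfies every premise, and hence the conclusion. As it falsifies $C$, it satisfies $\Phi$.

*Recording steps.* Suppose $x\in Q$ falsifies $C\vee\psi$. Let $b$ differ from the value of $r$ on $x$. By Lemma 4(c), the cube $\neg C$ admits $(x,b)$. But $\psi\vee\mathsf{ans}(r)$ is false at $(x,b)$, contradicting (I). So $C\vee\psi$ holds on $Q$. This gives (II), and also (I) for the new line.

Finally, every $x\in Q$ has a model, and by (II) this model satisfies the final $T$. The derivation therefore does not succeed, a contradiction. □

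**Theorem 7. [Synthesis Is Harder than Verification]**

*Proof of (a).* We use the following fact. If a non-tautological clause follows from $O(1)$ available clauses of bounded width, then resolution derives it, or a subclause, in $O(1)$ steps.

Equality resolution on the negated specification gives $\neg g_0$ and $\neg g_1$. From (H1), derive $q^0_{i,j}\vee q^1_{i,j}$ by induction on $j$. With (H3) and $\neg g_0$, this gives

$$\bigvee_\alpha\mathit{odd}_{(\kappa,\alpha)}\ \text{ for each }\kappa,\qquad \neg\mathit{odd}_i\vee\neg\mathit{odd}_{i'}\ \text{ for clashing }i,i'.\tag{6}$$

Next take the nodes $v$ in topological order, and derive

$$\mathit{odd}_{(\kappa,\alpha)}\rightarrow h_{v,\alpha(v)}\quad\text{for all }(\kappa,\alpha)\text{ with }v\text{ in the scope of }\kappa.\tag{7}$$

Each such clause follows from $O(1)$ available ones. Indeed, assume $\mathit{odd}_{(\kappa,\alpha)}$, and let $\kappa'$ be the constraint of $v$. By (6), some $\mathit{odd}_{(\kappa',\alpha')}$ holds, and $\alpha'(v)=\alpha(v)$. By (7) for the predecessors $v'$ of $v$, all $h_{v',\alpha'(v')}$ hold. Then (H2) gives $h_{v,\alpha(v)}$.

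For the constraint that $s$ is false, (6), (7) and (H2) now give $g_1$, and hence the empty clause. The total length is $O(nm)$.

*Proof of (b).* Clausification introduces a name $\nu_{i,j}$ for the parity of the first $j$ inputs of block $i$. It introduces a name $\beta$ for each way of violating coherence. These correspond to the bodies of (H3), with $\nu_{i,m}$ in place of $\mathit{odd}_i$ and $\neg\nu_{i,m}$ in place of $\mathit{even}_i$. It also introduces a name $\mathit{coh}$ for the conjunction of all $\neg\beta$. The negated correctness claim gives $\neg\mathit{coh}\vee\neg g_1$ and $\mathit{coh}\vee\neg g_0$.

Derive $(\nu_{i,j}=d)\rightarrow q^d_{i,j}$ by induction on $j$. Then (H3) gives $\beta\rightarrow g_0$ for every $\beta$. In $O(n)$ further steps we obtain $\mathit{coh}\vee g_0$, then $\mathit{coh}$, then $\neg g_1$ and all $\neg\beta$.

These yield (6) with $\nu_{i,m}$ in place of $\mathit{odd}_i$. Since $\nu_{i,m}\rightarrow\mathit{odd}_i$ is available, the rest of the proof of (a) applies with the same replacement.

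*Proof of (c).* Fix a successful basic derivation of cost $S$, with the notation of Section 4.2. We show that $\log S=\Omega(n^{1/4}/\sqrt{\log n})$. Since $N=\Theta(n^{5/4}\log^2n)$, this implies the claim. We may assume $S\le2^{n^{1/4}}$.

Put $\ell=\lceil\log(S+4)\rceil$, $w=15\ell$ and $p=1/(2cw)$. Let $\mathcal F$ consist of the following DNFs, for all $j$:

- the non-empty $W^j_\rho$;
- the cube $\neg C_j$;
- the disjunction $D_j=\bigvee_{j'<j}\neg C_{j'}$.

There are at most $S(S+4)$ of them, each with at most $S+2$ cubes. We use them to solve the pebbling search problem on inputs $a,a'$.

*Indices.* Alice calls $(\kappa,\alpha)$ *chosen* if $\alpha$ is the restriction of $a$ to the scope of $\kappa$. Bob calls it *forbidden* if $\kappa$ is violated by the truth values that $\alpha$ and $a'$ determine. It suffices to find an index that is both chosen and forbidden.

*Two inputs.* The public coins select a $p$-random restriction $R$ of the inputs. Assume that $R$ leaves an input free in every block. Within a block, we realize a prescribed parity by setting all free inputs but the first to $0$, and setting the first as required.

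Let $x$ be the resulting input whose odd blocks are exactly the chosen ones. Let $\tilde x$ be the input whose odd blocks are exactly those that are chosen and not forbidden. Then

$$x\text{ and }\tilde x\text{ differ only in blocks that are chosen and forbidden.}\tag{8}$$

Alice knows $x$. Bob knows $\tilde x$ on the forbidden blocks.

*Two models.* Let $\mu$ be the least model of $A$ with input $x$. In it, the atoms $q^d_{i,j}$ describe the partial parities exactly. Since $x$ is coherent, $g_0$ is false in $\mu$.

Define an assignment $\tilde\mu$ with input $\tilde x$ as follows:

- in forbidden blocks, the $q^d_{i,j}$ describe the partial parities exactly;
- in all other blocks, every $q^d_{i,j}$ is true;
- $h_{v,\lambda}$ is true iff $\lambda+a'_v\in\{2,3\}$;
- $g_0$ is true and $g_1$ is false.

This assignment satisfies (H1) and (H3). For a forbidden index $i$, its clause in (H2) holds because $\mathit{odd}_i$ is false. For any other index $(\kappa,\alpha)$, the clause holds because $\alpha$ and $a'$ satisfy $\kappa$. So $\tilde\mu$ is a model of $A$.

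Bob knows all of $\tilde\mu$ except the inputs outside the forbidden blocks. The part he knows depends only on $a'$ and on $R$ inside the forbidden blocks.

*Good restrictions.* We require three events.

- **(E1)** Every block has a free input.
- **(E2)** For all $j$, both $\neg C_j$ and $D_j$ have decision tree depth less than $w$ under $R$.
- **(E3)** Every member of $\mathcal F$ has decision tree depth less than $w$ under $R$, after the part of $\tilde\mu$ known to Bob is substituted.

Since $w=O(n^{1/4})$, we have $pm=\Omega(\log^2n)$. So (E1) fails with probability $O(n)e^{-pm}=o(1)$. By (3) and a union bound, (E2) fails with probability at most

$$S(S+4)(S+3)(3/4)^{15\ell}\le2^{3\ell}2^{-6\ell}\le1/64.$$

For (E3), condition on any value of $R$ on the forbidden blocks that leaves a free input in each of them. The substituted DNFs are then fixed. They mention only the other blocks, where $R$ is independent of the conditioning. So the same bound applies.

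For large $n$, all three events hold with probability at least $3/4$. Bob can check them, and the players give up if one fails.

*Selecting a branch.* The final $T$ is unsatisfiable, so $x$ falsifies a recorded clause. Alice sends the least $j$ such that $x$ falsifies $C_j$. She also lists the fewer than $2w$ inputs queried on $x$ by the trees for $\neg C_j$ and $D_j$, and says which of their blocks are chosen.

If one of these blocks is chosen and forbidden, the players are done. Otherwise, by (8), both trees follow the same paths on $\tilde x$. Hence $\mu$ and $\tilde\mu$ both satisfy $T_j$ and falsify $C_j$. By Lemma 3(a), both satisfy $W^j_{r_j}$.

*Binary search.* Let $\rho_0=r_j,\rho_1,\dots,\rho_t$ be the subterms visited when $r_j$ is evaluated on $x$. By Lemma 3(b), the model $\mu$ satisfies every $W^j_{\rho_e}$. Since $g_0$ is false in $\mu$, the last term $\rho_t$ is $1$. Moreover, the $\rho_e$ are distinct answers of primary lines. So $t\le S+1$, and each $\rho_e$ can be named with $\ell$ bits. Alice sends $t$.

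The model $\tilde\mu$ satisfies $W^j_{\rho_0}$ and falsifies $W^j_{\rho_t}=g_1$. To evaluate $W^j_{\rho_e}$ in $\tilde\mu$, Alice names $\rho_e$ and Bob runs the tree given by (E3). It queries only inputs outside the forbidden blocks, where $\tilde x$ agrees with $x$. So Alice can answer each query. One evaluation takes $O(\ell\log n)$ bits.

With $O(\ell)$ evaluations, binary search finds $e$ such that $\tilde\mu$ satisfies $W^j_{\rho_e}$ and falsifies $W^j_{\rho_{e+1}}$. By Lemma 3(b), the input tested by $\rho_e$ has different values in $x$ and $\tilde x$. By (8), its block is chosen and forbidden, and the players output its constraint.

The protocol has error at most $1/4$ and communicates $O(\ell^2\log n)$ bits. Fact 2 gives $\ell^2\log n=\Omega(\sqrt n)$, as required. □
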